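# A short proof of large-time uniform null controllability for Neumann transport-diffusion equations with an outgoing, flushing velocity

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the cost of null controllability of a transport-diffusion equation with viscosity $\varepsilon$ and Neumann conditions on a bounded $\mathcal C^2$ domain. Et-tahri, Bárcena-Petisco, Boutaayamou and Maniar showed that, in large time, this cost stays bounded as $\varepsilon\to0$ if the velocity is the gradient of a $W^{2,\infty}$ function, points strictly outward on the boundary, and satisfies a flushing condition. We give a short proof of their theorem. One explicit weight yields the dissipation estimate. Two weights with unequal normal slopes make the boundary terms of the Carleman estimate positive. The proof covers every bounded Lipschitz velocity that satisfies the flushing condition and has nonnegative normal component. We also prove, for any control time, that the cost grows exponentially if one trajectory stays in the domain and away from the closure of the control region.

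## 1. Introduction and main results

A quantity that is carried by a flow and diffuses slowly can be driven to zero by a localized control. The question considered here is whether the size of the control stays bounded when the diffusion disappears.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with boundary $\Gamma$ and outward unit normal $\mathbf n$. Let $\omega\subset\Omega$ be open and nonempty. For $T>0$, put $\Omega_T=\Omega\times(0,T)$, $\omega_T=\omega\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. The control system is
$$
\partial_ty-\varepsilon\Delta y+\mathfrak B(x,t)\cdot\nabla y=u\mathbf 1_\omega\ \text{ in }\Omega_T,\qquad \partial_{\mathbf n}y=0\ \text{ on }\Gamma_T,\qquad y(0)=y_0, \tag{1}
$$
and its adjoint is
$$
\partial_t\varphi+\varepsilon\Delta\varphi+\nabla\cdot(\varphi\mathfrak B)=0\ \text{ in }\Omega_T,\qquad(\varepsilon\nabla\varphi+\varphi\mathfrak B)\cdot\mathbf n=0\ \text{ on }\Gamma_T,\qquad\varphi(T)=\varphi_T. \tag{2}
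$$

**Notation.** Functions are real valued, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Volume and surface measures are omitted from integrals. The trajectory $t\mapsto\Phi(t,t_0,x)$ solves $\frac{d}{dt}\Phi=\mathfrak B(\Phi,t)$ with $\Phi(t_0,t_0,x)=x$.

**Definition 1.** The cost of null controllability of (1) is
$$
\mathcal K(\varepsilon,T,\Omega,\omega):=\sup_{\varphi_T\in L^2(\Omega)\setminus\{0\}}\frac{\|\varphi(0)\|}{\|\varphi\|_{L^2(\omega_T)}}.
$$

By duality, $\mathcal K$ is the least constant such that every $y_0\in L^2(\Omega)$ can be driven to $y(T)=0$ with $\|u\|_{L^2(\omega_T)}\le\mathcal K\|y_0\|$.

**Definition 2.** Let $T_0\in(0,T)$ and $r_0>0$. The flushing condition for $\omega$ is
$$
\forall x_0\in\overline\Omega,\ \forall t_0\in[T_0,T],\ \exists t\in(t_0-T_0,t_0),\ \forall x\in\overline B(x_0,r_0):\quad\Phi(t,t_0,x)\in\omega. \tag{FC}
$$

This is the condition of [7]. The displayed definition there has the misprint $x_0$ for the last $x$; the proofs there use the form above.

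**Theorem 1.** *Assume that:*

1. *$\Omega$ is of class $\mathcal C^2$;*
2. *$\mathfrak B\in W^{1,\infty}(\mathbb R^d\times(0,\infty))^d$, with $|\mathfrak B|$ and the Lipschitz constant of $\mathfrak B$ bounded by $L\geq1$;*
3. *(FC) holds for some $T_0\in(0,T)$ and $r_0>0$;*
4. *$\mathfrak B\cdot\mathbf n\ge0$ on $\Gamma_T$.*

*There are constants $\rho_0\ge1$ and $C>0$, depending only on $T_0,r_0,L$ and the fixed sets $\Omega,\omega$, such that if $T\ge\rho_0T_0$, then*
$$
\mathcal K(\varepsilon,T,\Omega,\omega)\le C\qquad\text{for all }\varepsilon\in(0,1].
$$

**Remark 1.** Theorem 1 of [7] is the case $\mathfrak B=\nabla f$, with $f\in W^{2,\infty}(\mathbb R^d\times(0,\infty))$ and $\partial_{\mathbf n}f\ge c>0$. The sets $\Omega,\omega$ are fixed there too, since $\rho_0$ is built from a Carleman constant that depends on them. Velocities that are not gradients are left open in [7, Remark 2].

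**Example 1.** Let $\Omega$ be the unit disc and $0\in\omega$. Let $\mathfrak B(x)=(x_1-x_2,\,x_1+x_2)$ for $|x|\le2$, extended to a bounded Lipschitz field. Then $\mathfrak B\cdot\mathbf n=1$, and $|\Phi(t,t_0,x)|=e^{t-t_0}|x|$ for $t\le t_0$ and $|x|\le2$. So Theorem 1 applies with $r_0=1$ and $T_0$ large, although $\mathfrak B$ is not a gradient.

The second result goes in the opposite direction and is independent of the first.

**Theorem 2.** *Let $T>0$, and assume that:*

1. *$\Omega$ has a Lipschitz boundary;*
2. *$\mathfrak B\in L^\infty(0,T;W^{1,\infty}(\Omega)^d)$;*
3. *there is $x_0\in\Omega$ with $\Phi(t,T,x_0)\in\Omega\setminus\overline\omega$ for all $t\in[0,T]$.*

*Then there is $C>0$, independent of $\varepsilon$, such that $\mathcal K(\varepsilon,T,\Omega,\omega)\ge e^{C/\varepsilon}$ for all small $\varepsilon$.*

This is the statement of [7, Theorem 2]. The proof given there takes $T$ small.

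The problem goes back to Jean-Michel Coron and Sergio Guerrero [3] in one dimension. The exact uniform control times for their model are the subject of a recent preprint by Kai Koike and Vincent Laheurte [12]. Sergio Guerrero and Gilles Lebeau [11] treated Dirichlet conditions in any dimension and raised the Neumann question. Camille Laurent and Matthieu Léautaud [13] studied gradient flows on manifolds. For Neumann and Robin conditions, constant velocities were treated in [2], autonomous gradient fields in [6], and time-dependent gradient fields in [7]. The last paper is the closest to this one, and we know of no other proof of its Theorem 1.

We keep the scheme of [11] and [7]: a dissipation estimate is iterated until it compensates an observability constant $e^{C/\varepsilon}$. The contribution is a simpler proof of each of these two estimates.

- **Dissipation.** The proof in [7] uses a smaller control region, a mixed boundary problem on a perforated domain, a partition of unity and several decompositions of the solution. We apply the energy identity once, to $\varphi$ itself, with the weight $\varepsilon\log(1+e^{\theta/\varepsilon})$. The phase $\theta$ is obtained by integrating along trajectories. Such integration is a standard device; see [4] for a related use.
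- **Observability.** The proof in [7] removes the drift by the factor $e^{f/2\varepsilon}$. It then uses the mirror weights $\pm\eta$ of Fursikov and Imanuvilov [9] (see also [8]). The leading boundary terms cancel, so the remaining ones must be computed exactly. We keep the drift, as is done in [11] for Dirichlet conditions, and add the estimates for $2\eta$ and $-\eta$ with coefficients $1$ and $3$. The leading boundary terms are then strictly positive, and every term containing $\mathfrak B$ is a remainder. Unequal normal slopes are familiar from Carleman estimates across an interface [5].

Besides elementary Sobolev space theory, we use only well-posedness and regularity at fixed $\varepsilon$, and the existence of the Fursikov–Imanuvilov function. No result of [6], [7] or [11] is used.

Section 2 draws from (FC) the one consequence that we need. Section 3 recalls the well-posedness of (2). Section 4 contains the Agmon, dissipation and observability estimates, and Section 5 concludes. Theorem 1, Theorem 2 and the Carleman estimate are proved in Appendices A, B and C.

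Outside Appendix B, the positive constants $c,C$ depend only on $\Omega,\omega,T_0,r_0,L$ and may change from line to line.

## 2. A preliminary result on the flushing condition

Throughout the paper,
$$
\chi(x):=\operatorname{dist}(x,\mathbb R^d\setminus\omega).
$$
This function is bounded, $1$-Lipschitz, positive in $\omega$ and zero elsewhere.

**Lemma 1.** *Assume conditions 2 and 3 of Theorem 1. Let $[t_1,t_2]\subset[0,T]$ have length $T_0$, and set*
$$
g(x,t):=\int_{t_1}^t\chi(\Phi(r,t,x))\,dr\ \ge0 .
$$
*Then $g$ is Lipschitz on $\mathbb R^d\times[t_1,t_2]$ and, almost everywhere,*
$$
\partial_tg+\mathfrak B\cdot\nabla g=\chi,\qquad|\nabla g|\le\Lambda:=T_0e^{LT_0}.
$$
*Moreover $g(\cdot,t_1)=0$, and $g(\cdot,t_2)\ge3a$ on $\overline\Omega$, where $a>0$ depends only on $T_0,r_0,L$.*

*Proof.* By Grönwall's lemma, for $r,t\in[t_1,t_2]$ the map $\Phi(r,t,x)$ is Lipschitz in all its variables, with constant $e^{LT_0}$ in $x$. This gives the regularity of $g$ and the bound on $\nabla g$. The transport equation follows by differentiating
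$$
g(\Phi(t',t,x),t')=\int_{t_1}^{t'}\chi(\Phi(r,t,x))\,dr
$$
at $t'=t$.

Let $x_0\in\overline\Omega$, let $t^*$ be the time given by (FC) for $(x_0,t_2)$, and put $r_1=r_0e^{-LT_0}$. If $|z-\Phi(t^*,t_2,x_0)|\le r_1$, then $|\Phi(t_2,t^*,z)-x_0|\le r_0$, so $z\in\omega$. Thus $\chi(\Phi(t^*,t_2,x_0))\ge r_1$. Trajectories have speed at most $L$, so $\chi(\Phi(r,t_2,x_0))\ge r_1/2$ when $|r-t^*|\le r_1/(2L)$. We may therefore take $3a=\frac{r_1}2\min\{T_0,\frac{r_1}{2L}\}$. $\square$

## 3. Well-posedness of the adjoint system

In this section $\varepsilon$ is fixed, and no uniformity is claimed.

### 3.1. Weak solutions

Let $\Omega$ be Lipschitz and $\mathfrak B$ bounded. By Lions' theorem (see [1, Theorem 1.1]), each $\varphi_T\in L^2(\Omega)$ gives a unique
$$
\varphi\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')\subset\mathcal C([0,T];L^2(\Omega))
$$
such that $\varphi(T)=\varphi_T$ and, for almost every $t$,
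$$
\langle\partial_t\varphi,v\rangle=\int_\Omega(\varepsilon\nabla\varphi+\varphi\mathfrak B)\cdot\nabla v\qquad\text{for all }v\in H^1(\Omega). \tag{3}
$$
This solution depends continuously on $\varphi_T$.

### 3.2. Strong solutions

Under conditions 1 and 2 of Theorem 1,
$$
\varphi_T\in H^1(\Omega)\quad\Longrightarrow\quad\varphi\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)). \tag{4}
$$
Indeed, the right-hand side of (3) equals
$$
\Big(\varepsilon\int_\Omega\nabla\varphi\cdot\nabla v+\int_\Gamma(\mathfrak B\cdot\mathbf n)\varphi v\Big)-\int_\Omega\nabla\cdot(\varphi\mathfrak B)\,v .
$$
The first form is symmetric, bounded on $H^1\times H^1$, Lipschitz in $t$, and coercive after adding a multiple of the $L^2$ product. The second is bounded on $H^1\times L^2$ and measurable in $t$. For such a sum and data in $H^1$, [1, Theorem 4.2] gives $\partial_t\varphi\in L^2(\Omega_T)$.

It follows that $\Delta\varphi\in L^2(\Omega_T)$ and $\partial_{\mathbf n}\varphi=-\varepsilon^{-1}(\mathfrak B\cdot\mathbf n)\varphi\in L^2(0,T;H^{1/2}(\Gamma))$. On a $\mathcal C^2$ domain, an $H^1$ function with Laplacian in $L^2$ and normal derivative in $H^{1/2}$ lies in $H^2$, with the corresponding estimate [10, Chapter 2]. This proves (4).

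## 4. Agmon inequality, dissipation and Carleman estimate

In this section, conditions 1 and 2 of Theorem 1 hold, $\varepsilon\in(0,1]$ and $[t_1,t_2]\subset[0,T]$. The function $\varphi$ solves (2) with $\varphi_T\in H^1(\Omega)$.

### 4.1. An Agmon inequality

The following is the usual energy computation, as in [11, 7], written for a weight that need not be exponential.

**Proposition 1.** *Assume $\mathfrak B\cdot\mathbf n\ge0$ on $\Gamma_T$. Let $m$ be Lipschitz on $\overline\Omega\times[t_1,t_2]$, and suppose that for some $R\ge0$,*
$$
m(\partial_tm+\mathfrak B\cdot\nabla m)-\varepsilon|\nabla m|^2\ge-R\,\mathbf 1_\omega\quad\text{a.e.} \tag{5}
$$
*Then*
$$
\|(m\varphi)(t_1)\|^2\le e^{dL(t_2-t_1)}\Big(\|(m\varphi)(t_2)\|^2+2R\int_{t_1}^{t_2}\!\!\int_\omega\varphi^2\Big).
$$

*Proof.* Put $\psi=m\varphi$. We have
$$
\nabla\varphi\cdot\nabla(m^2\varphi)=|\nabla\psi|^2-|\nabla m|^2\varphi^2,\qquad\varphi\nabla(m^2\varphi)=m\varphi^2\nabla m+\psi\nabla\psi.
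$$
So (3) with $v=m^2\varphi$ gives
$$
\frac12\frac d{dt}\|\psi\|^2=\int_\Omega\big(m(\partial_tm+\mathfrak B\cdot\nabla m)-\varepsilon|\nabla m|^2\big)\varphi^2+\varepsilon\|\nabla\psi\|^2+\frac12\int_\Gamma(\mathfrak B\cdot\mathbf n)\psi^2-\frac12\int_\Omega(\nabla\cdot\mathfrak B)\psi^2 .
$$
Hence $\frac d{dt}\|\psi\|^2\ge-2R\int_\omega\varphi^2-dL\|\psi\|^2$, and Grönwall's lemma concludes. $\square$

### 4.2. The dissipation estimate

**Proposition 2.** *Under the assumptions of Theorem 1, there is $C_0>0$, depending only on $T_0,r_0,L$, such that if $t_2-t_1=T_0$, then*
$$
\|\varphi(t_1)\|^2\le C\Big(e^{-2C_0/\varepsilon}\|\varphi(t_2)\|^2+\int_{t_1}^{t_2}\!\!\int_\omega\varphi^2\Big). \tag{6}
$$

*Proof.* With $g,a,\Lambda$ from Lemma 1, set
$$
\delta:=\frac a{T_0\Lambda^2},\qquad C_0:=\delta a,\qquad\theta:=\delta\Big(a+a\,\frac{t-t_1}{T_0}-g\Big).
$$
On $\overline\Omega$ we have $\theta\le2C_0$, $\theta(\cdot,t_1)=C_0$ and $\theta(\cdot,t_2)\le-C_0$. Since $|\nabla\theta|^2\le\delta^2\Lambda^2=\delta a/T_0$, we also have
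$$
\partial_t\theta+\mathfrak B\cdot\nabla\theta\ge|\nabla\theta|^2-\delta\chi .
$$
Define
$$
m:=\varepsilon\log(1+e^{\theta/\varepsilon}),\qquad\sigma:=\frac{e^{\theta/\varepsilon}}{1+e^{\theta/\varepsilon}}\in(0,1).
$$
Then $\partial_tm=\sigma\partial_t\theta$ and $\nabla m=\sigma\nabla\theta$. Moreover $\varepsilon\sigma\le m\le2C_0+1$, where the first inequality is $z/(1+z)\le\log(1+z)$. Therefore
$$
m(\partial_tm+\mathfrak B\cdot\nabla m)-\varepsilon|\nabla m|^2\ge\sigma(m-\varepsilon\sigma)|\nabla\theta|^2-\delta\sigma m\chi\ge-C\,\mathbf 1_\omega .
$$
Finally, $m(\cdot,t_1)\ge C_0$ and $0<m(\cdot,t_2)\le e^{-C_0/\varepsilon}$. Proposition 1 gives (6). $\square$

**Remark 2.** The weight $m$ is exponentially small where $\theta<0$, like the usual weight $e^{\theta/\varepsilon}$. However, $m$ and its first derivatives are bounded uniformly in $\varepsilon$. This is why no cut-off near $\omega$ is needed.

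### 4.3. An observability inequality

We use the following lemma of Fursikov and Imanuvilov [9, Lemma 1.1]. For a bounded connected $\mathcal C^2$ domain $\Omega$ and a nonempty open set $\omega\subset\Omega$, there is $\eta\in\mathcal C^2(\overline\Omega)$ with
$$
0<\eta\le1\ \text{ in }\Omega,\qquad\eta=0\ \text{ on }\Gamma,\qquad\nabla\eta\ne0\ \text{ on }\overline\Omega\setminus\omega .
$$
Let $t_2-t_1=T_0$. For $\lambda,s\ge1$ and $j=1,2$, set
$$
\eta_1:=2\eta,\qquad\eta_2:=-\eta,\qquad h_j:=e^{\lambda\eta_j}-e^{3\lambda},\qquad\tau(t):=\frac s{\varepsilon(t-t_1)(t_2-t)} .
$$
Note that $-e^{3\lambda}\le h_2\le h_1\le-1$, and that $h_1=h_2$ on $\Gamma$.

**Proposition 3.** *Under conditions 1 and 2 of Theorem 1, there are $\lambda,s_1\ge1$ and $C>0$, depending only on $\Omega,\omega,T_0,L$, such that for all $s\ge s_1$ and $\varepsilon\in(0,1]$,*
$$
\int_{t_1}^{t_2}\!\!\int_\Omega\tau^3e^{2\tau h_1}\varphi^2\le C\int_{t_1}^{t_2}\!\!\int_\omega\tau^3e^{2\tau h_1}\varphi^2 . \tag{7}
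$$

The proof is in Appendix C.

**Corollary 1.** *Assume in addition that $\mathfrak B\cdot\mathbf n\ge0$ on $\Gamma_T$. There is $C_1>0$, depending only on $\Omega,\omega,T_0,L$, such that if $t_2-t_1=T_0$, then*
$$
\|\varphi(t_1)\|^2\le Ce^{C_1/\varepsilon}\int_{t_1}^{t_2}\!\!\int_\omega\varphi^2 . \tag{8}
$$

*Proof.* Take $s=s_1$ in (7). Everywhere, $\tau^3e^{2\tau h_1}\le\tau^3e^{-2\tau}\le C$. On the middle third of $(t_1,t_2)$ we have $c\le\tau\le C/\varepsilon$, so $\tau^3e^{2\tau h_1}\ge ce^{-C_1/\varepsilon}$ there. Proposition 1 with $m=1$ and $R=0$ gives $\|\varphi(t_1)\|\le C\|\varphi(t)\|$ for $t\in[t_1,t_2]$. These three facts yield (8). $\square$

## 5. Conclusions

On a $\mathcal C^2$ domain, under (FC) and $\mathfrak B\cdot\mathbf n\ge0$, the Neumann problem is uniformly null controllable in large time for every bounded Lipschitz velocity. The gradient structure plays no role. The Carleman estimate uses neither (FC) nor the sign of $\mathfrak B\cdot\mathbf n$. The argument does not identify the minimal time of uniform controllability, and it gives no uniform bound when $\mathfrak B\cdot\mathbf n$ takes negative values.

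## Appendix A

**Proof of Theorem 1.** By density, we may assume $\varphi_T\in H^1(\Omega)$. Let $N=\lceil C_1/(2C_0)\rceil$ and $\rho_0=N+1$, and suppose $T\ge\rho_0T_0$. Apply (6) on $[(k-1)T_0,kT_0]$ for $k=1,\dots,N$, and then (8) on $[NT_0,(N+1)T_0]$. Taking $C\ge1$, we get
$$
\|\varphi(0)\|^2\le C^N\Big(e^{-2NC_0/\varepsilon}\|\varphi(NT_0)\|^2+\int_{\omega_T}\varphi^2\Big)\le C^{N+1}\big(e^{(C_1-2NC_0)/\varepsilon}+1\big)\int_{\omega_T}\varphi^2 .
$$
Since $2NC_0\ge C_1$, this gives $\mathcal K^2\le2C^{N+1}$. $\square$

## Appendix B

**Proof of Theorem 2.** Here $\varepsilon\in(0,1]$, and constants may depend on all the data except $\varepsilon$. Let $L$ bound $|\mathfrak B|$ and $|\nabla\mathfrak B|$.

**Step 1. A weight around the trajectory.** Put $\gamma(t)=\Phi(t,T,x_0)$. Choose $r>0$ such that $\overline B(\gamma(t),r)\subset\Omega\setminus\overline\omega$ for all $t\in[0,T]$.

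The function $G(z)=1-(1-|z|^2/r^2)_+^3$ is $\mathcal C^2$ and equals $1$ for $|z|\ge r$. For $|z|\le r$ it satisfies $G\ge|z|^2/r^2$ and $|\nabla G|\le6|z|/r^2$. Hence
$$
L|z||\nabla G|+|\nabla G|^2\le kG,\qquad k:=6L+36/r^2 .
$$
Set $\theta(x,t)=e^{-k(T-t)}G(x-\gamma(t))$ and $c_*=\frac12e^{-kT}$. For almost every $t$ we have $|\mathfrak B(x,t)-\gamma'(t)|\le L|x-\gamma(t)|$ on $B(\gamma(t),r)$. Therefore
$$
\partial_t\theta+\mathfrak B\cdot\nabla\theta\ge|\nabla\theta|^2,\qquad|\Delta\theta|\le C,\qquad\theta\ge2c_*\ \text{ on }\omega_T .
$$

**Step 2. The mass in $\omega$ is small.** Fix a smooth $\varphi_T\ge0$ with integral $1$, supported in a small ball around $x_0$ on which $\theta(\cdot,T)\le c_*$. Testing (3) with the negative part of $\varphi$ and applying Grönwall's lemma gives $\varphi\ge0$. Testing with $1$ gives $\int_\Omega\varphi(t)=1$. In particular, $\|\varphi(0)\|^2\ge|\Omega|^{-1}$.

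Let $w=e^{\theta/\varepsilon}$. Since $\nabla w$ vanishes near $\Gamma$, (3) gives
$$
\frac d{dt}\int_\Omega w\varphi=\int_\Omega\Big(\frac{\partial_t\theta+\mathfrak B\cdot\nabla\theta-|\nabla\theta|^2}\varepsilon-\Delta\theta\Big)w\varphi\ge-C\int_\Omega w\varphi .
$$
Thus $\int_\Omega(w\varphi)(t)\le Ce^{c_*/\varepsilon}$, and so
$$
\|\varphi(t)\|_{L^1(\omega)}\le Ce^{-c_*/\varepsilon}\qquad(0\le t\le T). \tag{9}
$$

**Step 3. From $L^1$ to $L^2$.** The space $H^1(\Omega)$ embeds in $L^\ell(\Omega)$ for some $\ell>2$. By Hölder's inequality, there is $\alpha\in(0,1)$ such that
$$
\|v\|_{L^2(E)}\le C\|v\|_{L^1(E)}^\alpha\|v\|_{H^1(\Omega)}^{1-\alpha}\qquad\text{for }E=\Omega\text{ and }E=\omega . \tag{10}
$$
Use (3) with $v=\varphi$, then (10) with $E=\Omega$ and $\|\varphi\|_{L^1(\Omega)}=1$. Young's inequality gives
$$
\frac d{dt}\|\varphi\|^2\ge\varepsilon\|\varphi\|_{H^1}^2-\frac C\varepsilon\|\varphi\|^2\ge\frac\varepsilon2\|\varphi\|_{H^1}^2-C\varepsilon^{1-2/\alpha}.
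$$
Hence $\int_0^T\|\varphi\|_{H^1}^2\le C\varepsilon^{-2/\alpha}$. Now (9) and (10) with $E=\omega$ yield
$$
\int_{\omega_T}\varphi^2\le C\varepsilon^{-2/\alpha}e^{-2\alpha c_*/\varepsilon}.
$$
Together with $\|\varphi(0)\|^2\ge|\Omega|^{-1}$, this proves the theorem. $\square$

## Appendix C

**Proof of Proposition 3.** Write $Q=\Omega\times(t_1,t_2)$, $\Sigma=\Gamma\times(t_1,t_2)$ and $\kappa=1/\varepsilon$. In Steps 1 to 4, the index $j\in\{1,2\}$ is fixed and $h=h_j$.

**Step 1. Choice of $\lambda$.** Define the Lipschitz function
$$
\mu:=2\lambda^2e^{\lambda\eta_j}(|\nabla\eta_j|^2+\chi).
$$
Since $\nabla^2h=\lambda^2e^{\lambda\eta_j}(\nabla\eta_j\otimes\nabla\eta_j+\lambda^{-1}\nabla^2\eta_j)$ and $\nabla h$ is parallel to $\nabla\eta_j$, we have
$$
\begin{aligned}
A&:=2\nabla^2h+(\mu-\Delta h)I=\lambda^2e^{\lambda\eta_j}\big(2\nabla\eta_j\otimes\nabla\eta_j+(|\nabla\eta_j|^2+2\chi)I+O(\lambda^{-1})\big),\\
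b&:=2\nabla^2h(\nabla h,\nabla h)+(\Delta h-\mu)|\nabla h|^2=\lambda^2e^{\lambda\eta_j}|\nabla h|^2\big(|\nabla\eta_j|^2-2\chi+O(\lambda^{-1})\big).
\end{aligned}
$$
The function $|\nabla\eta_j|^2+2\chi$ is positive on $\overline\Omega$. On the compact set $\overline\Omega\setminus\omega$ we have $\chi=0$ and $\nabla\eta_j\neq0$. We can therefore fix $\lambda=\lambda(\Omega,\omega)$ so that, for both values of $j$,
$$
A\ge cI,\qquad b\ge c-C\,\mathbf 1_\omega\qquad\text{on }\overline\Omega. \tag{11}
$$

From now on, $O(\cdot)$ denotes a bound with a constant depending only on $\Omega,\omega,T_0,L$. The definition of $\tau$ gives
$$
1\le\kappa\le\frac{C\tau}s,\qquad\kappa|\tau'|\le\frac{C\tau^2}s,\qquad\kappa^2|\tau''|\le\frac{C\tau^3}s . \tag{12}
$$
All the dependence on $\varepsilon$ is handled by these inequalities.

**Step 2. The conjugated problem.** Let $\psi=e^{\tau h}\varphi$. By (4) and $h\le-1$, the function $\tau^k\psi$ belongs to $H^1(t_1,t_2;L^2(\Omega))\cap L^2(t_1,t_2;H^2(\Omega))$ for every $k\ge0$. Put
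$$
X:=-2\tau\nabla h+\kappa\mathfrak B,\qquad q:=\tau^2|\nabla h|^2-\kappa\tau'h-\kappa\tau\,\mathfrak B\cdot\nabla h,\qquad\beta:=\tau\partial_{\mathbf n}h-\kappa\,\mathfrak B\cdot\mathbf n,
$$
$$
S\psi:=\Delta\psi+q\psi,\qquad M\psi:=\kappa\partial_t\psi+X\cdot\nabla\psi-\tau\mu\psi .
$$
After multiplication by $\kappa e^{\tau h}$, system (2) becomes
$$
S\psi+M\psi=(\tau\Delta h-\tau\mu-\kappa\nabla\cdot\mathfrak B)\psi\ \text{ in }Q,\qquad\partial_{\mathbf n}\psi=\beta\psi\ \text{ on }\Sigma .
$$
Since $4\,S\psi\,M\psi\le(S\psi+M\psi)^2$, (12) gives
$$
\int_QS\psi\,M\psi\le C\int_Q\tau^2\psi^2\le\frac Cs\int_Q\tau^3\psi^2 . \tag{13}
$$

**Step 3. Integration by parts.** Let $DX$ be the spatial Jacobian matrix of $X$. The left-hand side of (13) is the sum of four terms:
$$
\begin{aligned}
\kappa\int_Q\Delta\psi\,\partial_t\psi&=-\frac\kappa2\int_\Sigma\partial_t\beta\,\psi^2,\\
\int_Q\Delta\psi\,X\cdot\nabla\psi&=\int_Q\Big(\frac12(\nabla\cdot X)|\nabla\psi|^2-DX\nabla\psi\cdot\nabla\psi\Big)+\int_\Sigma\Big(\beta\psi\,X\cdot\nabla\psi-\frac12(X\cdot\mathbf n)|\nabla\psi|^2\Big),\\
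-\int_Q\tau\mu\psi\,\Delta\psi&=\int_Q\big(\tau\mu|\nabla\psi|^2+\tau\psi\,\nabla\mu\cdot\nabla\psi\big)-\int_\Sigma\tau\mu\beta\,\psi^2,\\
\int_Qq\psi\,M\psi&=-\int_Q\Big(\frac\kappa2\partial_tq+\frac12\nabla\cdot(qX)+\tau\mu q\Big)\psi^2+\frac12\int_\Sigma q\,(X\cdot\mathbf n)\,\psi^2 .
\end{aligned}
$$
The last three identities need only the regularity stated in Step 2 and the fact that $X,q,\mu$ are Lipschitz, locally in time.

To justify the first, suppose that $\psi$ vanishes for $t$ near $t_1$ and $t_2$, and set $D_r\psi(t)=\frac{\psi(t+r)-\psi(t-r)}{2r}$. The operator $D_r$ is skew-symmetric, so $\int_Q\nabla\psi\cdot\nabla D_r\psi=0$. Green's formula then gives
$$
\int_Q\Delta\psi\,D_r\psi=\int_\Sigma\beta\psi\,D_r\psi=-\int_\Sigma\frac{\beta(t+r)-\beta(t)}{2r}\,\psi(t)\psi(t+r).
$$
Let $r\to0$, using that $\beta$ is locally Lipschitz in time. The general case follows by cutting off in time: this preserves $\partial_{\mathbf n}\psi=\beta\psi$, and the error tends to zero because $\tau\psi\,\Delta\psi\in L^1(Q)$.

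Let $\mathcal I$ be the sum of the integrands over $Q$ on the four right-hand sides, and $\mathcal J$ the sum of those over $\Sigma$. Then (13) reads
$$
\int_Q\mathcal I+\int_\Sigma\mathcal J\le\frac Cs\int_Q\tau^3\psi^2 . \tag{14}
$$

**Step 4. Leading terms.** By (12),
$$
X=-2\tau\nabla h+O(\tau/s),\qquad q=\tau^2|\nabla h|^2+O(\tau^2/s).
$$
The first spatial derivatives of these two remainders obey the same bounds. Also,
$$
\kappa\partial_tq=2\kappa\tau\tau'|\nabla h|^2-\kappa^2\tau''h-\kappa^2(\tau'\mathfrak B+\tau\partial_t\mathfrak B)\cdot\nabla h=O(\tau^3/s),
$$
and
$$
\tau|\psi||\nabla\psi|\le\tau^{-1}\big(\tau|\nabla\psi|^2+\tau^3\psi^2\big),\qquad\tau^{-1}=O(1/s).
$$
Substituting in the interior terms gives
$$
\mathcal I=\tau A\nabla\psi\cdot\nabla\psi+\tau^3b\,\psi^2+O(1/s)\big(\tau|\nabla\psi|^2+\tau^3\psi^2\big). \tag{15}
$$

The function $h$ is constant on $\Gamma$, so $\nabla h=p\,\mathbf n$ there, with $p:=\partial_{\mathbf n}h$. On $\Sigma$ we thus have
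$$
X=-2\tau p\,\mathbf n+O(\tau/s),\qquad\beta=\tau p+O(\tau/s),\qquad q=\tau^2p^2+O(\tau^2/s),\qquad\nabla\psi=\nabla_\Gamma\psi+\beta\psi\,\mathbf n,
$$
where $\nabla_\Gamma$ is the tangential gradient. The coefficients $\kappa\partial_t\beta$ and $\tau\mu\beta$ are $O(\tau^2)$, hence $O(\tau^3/s)$. The other three boundary terms are, up to errors $O(1/s)(\tau|\nabla_\Gamma\psi|^2+\tau^3\psi^2)$,
$$
\beta\psi\,X\cdot\nabla\psi\simeq-2\tau^3p^3\psi^2,\qquad-\tfrac12(X\cdot\mathbf n)|\nabla\psi|^2\simeq\tau p|\nabla_\Gamma\psi|^2+\tau^3p^3\psi^2,\qquad\tfrac12q(X\cdot\mathbf n)\psi^2\simeq-\tau^3p^3\psi^2 .
$$
Consequently,
$$
\mathcal J=p\,\tau|\nabla_\Gamma\psi|^2-2p^3\tau^3\psi^2+O(1/s)\big(\tau|\nabla_\Gamma\psi|^2+\tau^3\psi^2\big). \tag{16}
$$

**Step 5. Adding the two estimates.** We restore the index $j$. Since $h_1=h_2$ on $\Gamma$, the functions $\psi_1$ and $\psi_2$ have the same trace $\psi$ on $\Sigma$, and so the same tangential gradient.

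On $\Gamma$ we have $\nabla\eta=-|\nabla\eta|\,\mathbf n$. With $\nu:=\lambda|\nabla\eta|\ge c$, this gives $p_1=-2\nu$ and $p_2=\nu$. Hence
$$
p_1+3p_2=\nu>0,\qquad-2(p_1^3+3p_2^3)=10\nu^3>0 .
$$
By (16), for $s$ large,
$$
\mathcal J_1+3\mathcal J_2\ge\Big(c-\frac Cs\Big)\big(\tau|\nabla_\Gamma\psi|^2+\tau^3\psi^2\big)\ge0 .
$$
By (11) and (15), also for $s$ large,
$$
\mathcal I_j\ge(c-C\,\mathbf 1_\omega)\,\tau^3\psi_j^2 .
$$
Add (14) for $j=1$ to three times (14) for $j=2$. We obtain
$$
\Big(c-\frac Cs\Big)\int_Q\tau^3(\psi_1^2+3\psi_2^2)\le C\int_{t_1}^{t_2}\!\!\int_\omega\tau^3(\psi_1^2+3\psi_2^2).
$$
Since $\psi_2^2\le\psi_1^2=e^{2\tau h_1}\varphi^2$, estimate (7) follows for all $s\ge s_1(\Omega,\omega,T_0,L)$. $\square$

## References

[1] W. Arendt, D. Dier, H. Laasri, E. M. Ouhabaz. Maximal regularity for evolution equations governed by non-autonomous forms. *Adv. Differential Equations* 19 (2014), 1043–1066.

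[2] J. A. Bárcena-Petisco. Cost of null controllability for parabolic equations with vanishing diffusivity and a transport term. *ESAIM Control Optim. Calc. Var.* 27 (2021), 106.

[3] J.-M. Coron, S. Guerrero. Singular optimal control: a linear 1-D parabolic–hyperbolic example. *Asymptot. Anal.* 44 (2005), 237–257.

[4] H. Dietert, F. Hérau, H. Hutridurga, C. Mouhot. Trajectorial hypocoercivity and application to control theory. arXiv:2210.13893.

[5] A. Doubova, A. Osses, J.-P. Puel. Exact controllability to trajectories for semilinear heat equations with discontinuous diffusion coefficients. *ESAIM Control Optim. Calc. Var.* 8 (2002), 621–661.

[6] F. Et-tahri, J. A. Bárcena-Petisco, I. Boutaayamou, L. Maniar. Asymptotic behavior of null controllability cost for parabolic equations with vanishing diffusivity under Robin and Neumann boundary conditions. *ESAIM Control Optim. Calc. Var.* 30 (2024), 74.

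[7] F. Et-tahri, J. A. Bárcena-Petisco, I. Boutaayamou, L. Maniar. On uniform null controllability of transport-diffusion equations with vanishing viscosity limit. arXiv:2412.16660.

[8] E. Fernández-Cara, M. González-Burgos, S. Guerrero, J.-P. Puel. Null controllability of the heat equation with boundary Fourier conditions: the linear case. *ESAIM Control Optim. Calc. Var.* 12 (2006), 442–465.

[9] A. V. Fursikov, O. Yu. Imanuvilov. *Controllability of Evolution Equations.* Lecture Notes Series 34, Seoul National University, 1996.

[10] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, 1985.

[11] S. Guerrero, G. Lebeau. Singular optimal control for a transport-diffusion equation. *Comm. Partial Differential Equations* 32 (2007), 1813–1836.

[12] K. Koike, V. Laheurte. Uniform null-controllability times for the Coron–Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355.

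[13] C. Laurent, M. Léautaud. On uniform observability of gradient flows in the vanishing viscosity limit. *J. Éc. polytech. Math.* 8 (2021), 439–506.
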